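# Linearly Many Limit Cycles in Public Goods Games with Random Nonlinearity and Environmental Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an environment switches a public goods game between synergy and discounting in response to cooperation, the population can settle on a limit cycle. Jiang et al. classified the outcomes of this model through its equilibria. We show how much such a classification can leave undetermined. We keep their geometric payoffs and linear feedback, and let the strengths of synergy and discounting be random. The list of equilibria and the sequence of stability regimes are unchanged. Nevertheless, for large group size $N$ and any fixed ratio $r/N>1$, where $r$ is the multiplication factor, suitably chosen distributions give at least a constant times $N$ coexisting stable limit cycles. Their amplitudes spread over a prescribed range, and the result holds for every feedback speed and sensitivity. We also count the small cycles that can bifurcate from the interior equilibrium when the gap between the two marginal returns is nearly linear. Among games with monotone marginal returns, the maximum lies between $N-2$ and $2N-4$, and it equals $N-2$ for all but finitely many sensitivities. Random strengths attain this linear order.

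## 1. Introduction

The benefit of a collective action is rarely proportional to the number of contributors. Hauert et al. [1] described this by a public goods game (PGG) in which successive contributions are geometrically enhanced or discounted. Zhu et al. [2] let chance decide which effect a group experiences. Jiang et al. [3] then made the probability of discounting evolve under the linear environmental feedback of Weitz et al. [4]. They found up to seven equilibria and showed that the population tends to defection, cooperation or coexistence in some parameter regions. In the region where no equilibrium is stable, they concluded that at least one limit cycle exists.

Work on oscillations in games with feedback has mostly concerned their existence. The two-player model of [4] has no limit cycles. Cycles appear after adding resource dynamics [5], mutation [6] or nonlinear imitation [7]. Several cycles are known when both equations carry free polynomial terms. Gasull, Gouveia and Santana [8] obtained five nested cycles for quartic fields with an invariant square, and three in the subclass generated by payoff functions. General degrees are treated in [9]. The model of [3] is much more rigid: its feedback is fixed, it has at most one interior equilibrium, and its payoff difference is convex in the fraction of cooperators.

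One might therefore hope to upgrade the classification in [3] to a global one, with a unique oscillation or a bounded number of them. We prove that no such upgrade survives randomness in the strength of the nonlinearity. Our main results are as follows.

- Suitable random strengths give $\Omega(N)$ stable limit cycles of macroscopic size, for any fixed feedback parameters and ratio $r/N>1$ (Theorem 1). Every round is still one of the games in [3], and the classification of equilibria keeps its form (Proposition 1).
- For monotone marginal returns with a nearly linear gap, the largest number of cycles born at the interior equilibrium is between $N-2$ and $2N-4$. It is exactly $N-2$ for all but at most $\binom{N-1}{2}$ feedback sensitivities (Theorem 2).
- Rare changes of strength in the weakly nonlinear symmetric game attain this linear order. At the sensitivity $\theta=2$ used in [3], they give $\lfloor (N-3)/12\rfloor$ cycles, and three cycles already for $N=7$ (Theorem 3).

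To our knowledge, these are the first examples with an unbounded number of limit cycles in two-strategy replicator dynamics with linear feedback. We use the classical Poincaré–Pontryagin integral and the standard analysis of Liénard systems through the odd part of the damping [10, 11]. The main obstacle is that probabilities must be positive, so the usual perturbations with freely chosen signs are unavailable. We overcome it by finding positive mixtures of games whose net effect on the oscillations nearly vanishes.

Section 2 defines the model, Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendices A–D.

## 2. Model

Groups of size $N\ge3$ are drawn from an infinite well-mixed population with a fraction $x$ of cooperators. Put $n=N-1$. Cooperation costs $1$. A group plays a discounting game (dPGG) with probability $p$ and a synergistic game (sPGG) otherwise. The $(j+1)$-th cooperator adds $rd_j/N$ to every member's payoff in the dPGG, and $rs_j/N$ in the sPGG. We call the game *monotone* if
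$$1=s_0<s_1<\dots<s_n,\qquad 1=d_0>d_1>\dots>d_n>0 .$$
The average marginal returns are polynomials in Bernstein form [12]:
$$a(x)=\sum_{j=0}^n\binom nj x^j(1-x)^{n-j}s_j,\qquad b(x)=\sum_{j=0}^n\binom nj x^j(1-x)^{n-j}d_j .$$
With feedback speed $\epsilon>0$ and sensitivity $\theta>0$, the dynamics are
$$
\begin{cases}
\dot x=x(1-x)\left\{\dfrac rN\big[(1-p)a(x)+p\,b(x)\big]-1\right\},\\[4pt]
\dot p=\epsilon p(1-p)\,[\theta x-(1-x)].
\end{cases}\tag{1}
$$

The model of [3] has $s_j=(1+\delta_s)^j$ and $d_j=(1-\delta_d)^j$, with fixed strengths $\delta_s,\delta_d\in(0,1)$. In a *random-strength game*, each group draws its strength from a fixed distribution on finitely many points of $(0,1)$. Averaging the payoffs gives a monotone game with
$$a(x)=\mathbb E(1+\delta_sx)^n,\qquad b(x)=\mathbb E(1-\delta_dx)^n. \tag{2}$$

We measure how far the gap $s_j-d_j$ is from being linear in $j$ by the *gap defect*
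$$\kappa=\max_{0\le j\le n}\left|\frac{s_j-d_j}{s_1-d_1}-j\right| .$$
For fixed $N$, the games in [3] have $\kappa\to0$ as $\delta_s,\delta_d\to0$.

**Table 1.** Abbreviations used below.

| Symbol | Meaning |
|---|---|
| $n=N-1$ | Number of co-players |
| $\rho=r/N$ | Per capita return of the first contribution |
| $\xi=1/(1+\theta)$ | Cooperation level at which the environment is at rest |
| $\epsilon'=\epsilon(1+\theta)$ | Coefficient in $\dot p=\epsilon'p(1-p)(x-\xi)$ |
| $\mathcal P_n$ | Real polynomials of degree at most $n$ |

## 3. Results

We first check that random strengths preserve the classification of equilibria. We then construct large oscillations and count small ones.

### 3.1. Equilibria under random strengths

As in [3], denote the corners by $M_1=(0,0)$, $M_2=(1,0)$, $M_3=(0,1)$ and $M_4=(1,1)$. Define
$$r^*=N\,\frac{a'(\xi)-b'(\xi)}{a'(\xi)b(\xi)-a(\xi)b'(\xi)} .$$

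**Proposition 1.** *The equilibria of a monotone game are those in the following table. Every random-strength game satisfies $N<r^*<N/b(\xi)$.*

| Equilibrium | Exists | Linearly stable |
|---|---|---|
| $M_1$ | always | $r<N$ |
| $M_2,\ M_3$ | always | never |
| $M_4$ | always | $r>N/b(1)$ |
| $M_5=(x_5,0)$ | $N/a(1)<r<N$ | never |
| $M_6=(x_6,1)$ | $N<r<N/b(1)$ | $N/b(\xi)<r<N/b(1)$ |
| $M_7=(\xi,p_7)$ | $N/a(\xi)<r<N/b(\xi)$ | $r^*<r<N/b(\xi)$ |

As $r$ increases, a random-strength game thus passes through the same regimes as in [3]: stable defection, no stable equilibrium, interior coexistence, boundary coexistence and full cooperation.

### 3.2. Coexistence of many large oscillations

Call the minimum of $x$ along a cycle its *trough*.

**Theorem 1.** *Fix $\theta,\epsilon>0$, $\rho>1$, $\delta\in(0,1)$ and a compact interval $I\subset(0,\xi)$ of positive length. There are $C,\gamma>0$ such that, for all sufficiently large $N$, some random-strength game with $r=\rho N$ has the following properties.*

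1. *Every subinterval of $I$ of length $C/N$ contains the trough of a stable limit cycle and the trough of an unstable limit cycle.*
2. *With probability at least $1-e^{-\gamma N}$, the strength $\delta_d$ equals $\delta$. With at least the same probability, $\delta_s$ equals one fixed, exponentially small value.*

*In particular, the system has $\Omega(N)$ stable limit cycles.*

Integrating $\dot p/(p(1-p))$ over a period shows that all these cycles have the same mean cooperation level $\xi$. Neither the equilibria nor this long-run average reveals which oscillation the population follows.

### 3.3. The number of small oscillations

The *cyclicity* of $M_7$ is the largest $k$ for which some sequence of monotone games and parameters $(r,\theta,\epsilon)$, converging to the given ones, has $k$ limit cycles that shrink to $M_7$. The group size is held fixed.

**Theorem 2.** *For each $N\ge3$ there is a set $\mathcal E_N$ of at most $\binom{N-1}{2}$ positive numbers such that the following holds for every $\theta>0$.*

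1. *For the monotone game $s_j=1+j/(2n)$, $d_j=1-j/(2n)$, which has $\kappa=0$, the cyclicity at $r=N$ is at least $N-2$ for every $\epsilon>0$.*
2. *There is $\eta=\eta(N,\theta)>0$ such that every monotone game with $\kappa<\eta$ has cyclicity at most $2N-4$, for all $r$ and $\epsilon$ for which $M_7$ exists. If $\theta\notin\mathcal E_N$, the bound improves to $N-2$.*

The first part perturbs the marginal returns freely. The next result shows that allowing only random strengths costs at most a constant factor when $\theta$ is fixed and $N$ is large.

### 3.4. Rare fluctuations of the symmetric game

**Theorem 3.** *Let $\theta,\epsilon>0$, and let $k\ge1$ be an integer with*
$$k\le\frac{\min\{2,\theta\}}{8(1+\theta)}\,(N-3),\qquad\text{or}\qquad (N,\theta,k)=(7,2,3). \tag{3}$$
*For every sufficiently small $\delta>0$ there are a random-strength game and a value $r>N$ with the following properties.*

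1. *Each of $\delta_s,\delta_d$ equals $\delta$ except with probability $O(\delta^{3/2})$, and $\kappa=O(\delta^{1/2})$. The implied constants depend on $N$ and $\theta$.*
2. *Arbitrarily small changes of $r$ and of the probabilities produce $k$ nested limit cycles, alternately stable and unstable, arbitrarily close to $M_7$.*

Together, Theorems 2 and 3 show that for fixed $\theta$, the largest number of cycles born at $M_7$ among random-strength games with $\kappa<\eta(N,\theta)$ is $\Theta(N)$.

## 4. Conclusion and Discussion

Geometric payoffs, linear feedback and a single Hopf threshold do not limit the number of long-run outcomes once the strength of the nonlinearity is random. Any bound on the number of attractors that covers random strengths must grow at least linearly with the group size. A bound independent of $N$ for the model of [3] must therefore use more than the monotonicity and convexity of $a$ and $b$, or the signs of their higher derivatives, since all mixtures (2) share these properties.

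The results have three limitations. First, the distributions are specially chosen. Their cycles persist under sufficiently small parameter changes, because they come from strict sign conditions, but those of Theorem 1 attract exponentially weakly in $N$. Second, our upper bound concerns only small cycles and nearly linear gaps. It does not bound the total number of cycles. Third, we do not count the cycles of the fixed-strength model itself.

## Appendix A. Equilibria and their stability

*Proof of Proposition 1.* Differentiating the Bernstein forms gives $a'>0>b'$ on $[0,1]$, and $a(0)=b(0)=1$. The equilibria other than the corners are determined by
$$a(x_5)=1/\rho,\qquad b(x_6)=1/\rho,\qquad p_7=\frac{a(\xi)-1/\rho}{a(\xi)-b(\xi)} .$$
This gives the existence conditions.

On the boundary the Jacobian is triangular.

- At $M_1$ the eigenvalues are $\rho-1$ and $-\epsilon$.
- At $M_4$ they are $1-\rho b(1)$ and $-\epsilon\theta$.
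- At $M_6$ they are $\rho x_6(1-x_6)b'(x_6)<0$ and $-\epsilon'(x_6-\xi)$.
- The points $M_2$, $M_3$ and $M_5$ have the positive eigenvalues $\epsilon\theta$, $\epsilon$ and $\rho x_5(1-x_5)a'(x_5)$, respectively.

Now evaluate all functions at $\xi$. At $M_7$ the determinant is positive, and the trace has the sign of
$$(a-b)\big[(1-p_7)a'+p_7b'\big]=(a'-b')/\rho-(a'b-ab').$$
It is negative exactly when $r>r^*$. Since $N/r^*$ is a strict convex combination of $a$ and $b$, we have $N/a<r^*<N/b$.

For random strengths, $a$ and $b$ are strictly convex. Hence $a-1<\xi a'$ and $1-b>-\xi b'$. It follows that $a'(1-b)>-b'(a-1)$, which is equivalent to $r^*>N$. ∎

## Appendix B. Construction of large oscillations

We prove Theorem 1. Constants in this appendix depend only on $\theta,\epsilon,\rho,\delta$ and $I$.

**Step 1. A conservative reference system.** Put $p_*=1-1/\rho$ and $y=\log\frac p{1-p}$. System (1) becomes
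$$\dot x=\rho x(1-x)\,[p_*-p+Z(x,p)],\qquad \dot y=\epsilon'(x-\xi),$$
where $Z=(1-p)(a-1)+pb$. Let $y_*$ correspond to $p_*$, and define
$$\Phi(x)=\int_\xi^x\frac{t-\xi}{t(1-t)}\,dt,\qquad K(y)=\frac{\rho}{\epsilon'}\int_{y_*}^y(p(t)-p_*)\,dt,\qquad H=\Phi+K .$$
Then $\dot H=(\rho/\epsilon')Z\dot y$. When $Z=0$, every level $H=h>0$ is a periodic orbit.

Let $[h_-,h_+]=\Phi(I)$, so that $h_->0$. Choose a compact interval $J\subset(0,1)$ whose interior contains $\{\Phi\le h_+\}$. Let $x_-(z)<\xi<x_+(z)$ be the solutions of $\Phi(x)=z$. For a function $f$ on $J$ and $h\in[h_-,h_+]$, set
$$M_f(h)=\oint_{H=h}f\,dy=\int_{K(y)<h}\big[f(x_+(h-K(y)))-f(x_-(h-K(y)))\big]\,dy .$$
Thus $M_1=M_\Phi=0$ and $M_f=O(\sup_J|f|)$.

Parametrize the transversal $\{p=p_*,\ x<\xi\}$ by $h=\Phi(x)$, and let $\Delta(h)$ be the change in $H$ after one return. Write $\|Z\|$ for the $C^1$ norm on $J\times[0,1]$. If this norm is small, Gronwall's inequality and transversality show that the orbit and its return time differ from the unperturbed ones by $O(\|Z\|)$. Therefore
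$$\Delta(h)=\frac\rho{\epsilon'}\oint_{H=h}Z\,dy+O(\|Z\|^2).$$

We have $Z=Z(x,p_*)+(p-p_*)(b-a+1)$. On a level curve, $(p-p_*)\,dy=-(\epsilon'/\rho)\Phi'(x)\,dx$, so the second term integrates to zero. Uniformly on $[h_-,h_+]$, we obtain
$$\Delta(h)=\frac\rho{\epsilon'}M_F(h)+O(\|Z\|^2),\qquad F=(1-p_*)(a-1)+p_*b. \tag{4}$$

**Step 2. An oscillating perturbation.** The function $\operatorname{sgn}(x-\xi)\sqrt{\Phi(x)}$ is real analytic on $(0,1)$. For a large integer $k$, put
$$g_k(x)=\operatorname{sgn}(x-\xi)\sqrt{\Phi(x)}\;e^{k\Phi(x)}\cos(k\Phi(x)).$$
Then
$$M_{g_k}(h)=2\operatorname{Re}\left[e^{(1+\mathrm i)kh}\int_{K<h}\sqrt{h-K(y)}\;e^{-(1+\mathrm i)kK(y)}\,dy\right].$$
We have $K''>0$, so on $\{K\le h_+\}$ the function $K$ is at least a positive multiple of $(y-y_*)^2$. Substitute $y=y_*+w/\sqrt k$ and apply dominated convergence. For some $C_0>0$, this gives
$$M_{g_k}(h)=C_0\sqrt{h/k}\;e^{kh}\big[\cos(kh-\pi/8)+o(1)\big]$$
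uniformly on $[h_-,h_+]$. Consider the levels $h_l=(\pi/8+l\pi)/k$ that lie in this interval. For large $k$, all of them satisfy $(-1)^lM_{g_k}(h_l)\ge2$.

As a function of $1/x$, the function $g_k$ is holomorphic and bounded by $e^{O(k)}$ inside a fixed ellipse whose foci are the endpoints of $\{1/x:x\in J\}$. Bernstein's theorem [13, Theorem 8.2] says that a holomorphic function bounded by $B$ in such an ellipse has polynomial approximations of degree $d$ with error $O(Be^{-c_0d})$ on the interval, where $c_0>0$ depends only on the ellipse.

Hence $g_k$ is within $e^{-k}$ on $J$ of a real polynomial in $1/x$ of degree $O(k)$. A polynomial of degree $O(k)$ that is bounded by $e^{O(k)}$ on a fixed interval has coefficients bounded by $e^{O(k)}$. After dropping the constant term, we obtain a fixed integer $L$ and a function
$$q(x)=\sum_{j=0}^{Lk}q_jx^{-j-1},\qquad \sum_j|q_j|\le e^{Lk},\qquad (-1)^lM_q(h_l)\ge1. \tag{5}$$

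**Step 3. Realization by positive densities.** Choose $\gamma>0$ such that $1-\delta x\le e^{-5\gamma}$ and $(1+x)/2\le e^{-5\gamma}$ on $J$. Put $t_0=e^{-5\gamma n}$ and $x_0=\min J$. The beta integral gives
$$x^{-j-1}=\beta_j\int_0^{1/x}t^j(1-tx)^n\,dt,\qquad \beta_j=(n+1)\binom{n+j+1}{j}.$$
Define
$$\phi(t)=\sum_jq_j\beta_jt^j,\qquad \Gamma=\sum_j|q_j|\beta_jx_0^{-j-1}.$$

Take $k=\lfloor cn\rfloor$ with $c>0$ small. By (5), $\log\Gamma\le O(c\log(1/c))\,n+O(\log n)$. We can therefore fix $c$ so that $\Gamma\le e^{\gamma n}$ for all large $n$. Then $|\phi|\le e^{\gamma n}$ on $[0,1]$. Removing $[0,t_0]$ and $[1,1/x]$ from the integrals, and using $(1-x)^n\le t_0$, gives
$$\left|q(x)-\int_{t_0}^1\phi(t)(1-tx)^n\,dt\right|\le2\Gamma t_0\qquad(x\in J). \tag{6}$$

On $(t_0,1)$ define the densities
$$\nu_s(t)=\frac{1-\xi}{t(1+t)^{n+1}},\qquad \nu_d(t)=\xi\left[\frac1t+e^{-\gamma n}\phi(t)\right].$$
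Both are positive and have mass $O(n)$. Put
$$A_s(x)=\int_{t_0}^1(1+tx)^n\nu_s(t)\,dt,\qquad A_d(x)=\int_{t_0}^1(1-tx)^n\nu_d(t)\,dt .$$
Their $C^1(J)$ norms are $O(n^2)$. Direct integration yields
$$A_s'(x)=\frac{1-\xi}{1-x}\left[\Big(\frac{1+t_0x}{1+t_0}\Big)^n-\Big(\frac{1+x}2\Big)^n\right]=\frac{1-\xi}{1-x}+O(nt_0),$$
$$\frac d{dx}\int_{t_0}^1(1-tx)^n\frac{dt}t=-\frac{(1-t_0x)^n-(1-x)^n}{x}=-\frac1x+O(nt_0).$$
Since $\Phi'=(1-\xi)/(1-x)-\xi/x$, these identities and (6) give
$$A_s+A_d=\text{const}+\Phi+\xi e^{-\gamma n}q+O(nt_0)\quad\text{on }J. \tag{7}$$
The terms that make the densities positive thus add up to $\Phi$, up to a constant and a small error. They do not disturb the signs in (5), because $M_\Phi=0$.

**Step 4. The game and its cycles.** Let $\mu=e^{-2\gamma n}$. Give $\delta_s$ the density $\mu\nu_s/(1-p_*)$ and put the remaining mass at $t_0$. Give $\delta_d$ the density $\mu\nu_d/p_*$ and put the remaining mass at $\delta$. The continuous parts have mass $O(n\mu)$, which is at most $e^{-\gamma N}$ for large $N$.

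Only moments of order at most $n$ enter (2). After normalization, the moment vector of each continuous part lies in the convex hull of $\{(t,\dots,t^n):t_0<t<1\}$. By Carathéodory's theorem, each part can be replaced by at most $n+1$ atoms without changing its mass or the system. This gives a random-strength game with property 2.

In $C^1(J)$ we have $(1+t_0x)^n=1+O(nt_0)$ and $(1-\delta x)^n=O(nt_0)$. Hence
$$\|Z\|=O(n^2\mu),\qquad F=\text{const}+\mu(A_s+A_d)+O(nt_0).$$
By (4) and (7),
$$\Delta(h)=\frac{\rho\xi}{\epsilon'}\,e^{-3\gamma n}M_q(h)+O(n^4e^{-4\gamma n}).$$
For large $n$, (5) shows that $\Delta(h_l)$ has sign $(-1)^l$.

The function $\Delta$ is analytic and not identically zero. Between consecutive levels it therefore has an isolated zero at which its sign changes in the corresponding direction. A change from positive to negative gives a stable limit cycle, and the opposite change gives an unstable one.

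The levels are spaced by $\pi/k=O(1/N)$, and $|\Phi'|$ is bounded below on $I$. An unperturbed orbit has its trough on the transversal, so the trough of each limit cycle is within $O(\|Z\|)=o(1/N)$ of its crossing point. Property 1 follows. ∎

## Appendix C. Cyclicity of the interior equilibrium

Write
$$D=a-b,\qquad \hat D=D/D'(0),\qquad W=\tfrac12(a+b)-N/r .$$
The first equation of (1) is then
$$\dot x=\rho x(1-x)D(x)\left[\tfrac12+W(x)/D(x)-p\right].$$
Since $D'(0)=n(s_1-d_1)$, we have $\hat D=x$ when $\kappa=0$, and $\hat D\to x$ as $\kappa\to0$. Define
$$\Psi(x)=\int_\xi^x\frac{t-\xi}{t(1-t)\hat D(t)}\,dt,\qquad u=\operatorname{sgn}(x-\xi)\sqrt{2\Psi(x)} .$$
The variable $u$ is an analytic coordinate near $\xi$.

For $V$ analytic near $\xi$, let $c_i(V)$ be the coefficient of $u^{2i+1}$ in $V/\hat D$. It is linear in $V$, depends only on the Taylor polynomial of $V$ of degree $2i+1$ at $\xi$, and depends analytically on $\hat D$ and $\theta$. The *order* of $V$ is the least $i$ with $c_i(V)\ne0$, or $\infty$ if there is none. The trace at $M_7$ has the sign of $c_0(W)$.

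The first lemma adapts a standard fact about Liénard systems [10, 11].

**Lemma 1.** *Suppose that $M_7$ has non-real eigenvalues. Let $\mathcal R(\alpha)$ be the full-turn return map on the line $p=p_7$, in the coordinate $\alpha=u$. There is a function $\Lambda(\alpha,V)$, linear in $V\in\mathcal P_n$ and analytic in the parameters and in $\alpha$ near $0$, such that*
$$\mathcal R(\alpha)-\alpha=\Lambda(\alpha,W),\qquad \Lambda(\alpha,\hat D)=0 .$$
*If $V$ has finite order $k$, then $\Lambda(\alpha,V)=Cc_k(V)\alpha^{2k+1}+O(\alpha^{2k+2})$ with $C>0$.*

*Proof.* Divide the vector field by the positive analytic factor $\rho D'(0)(x-\xi)/u$. It becomes
$$\dot u=F_0(u^2)-p+\frac1{D'(0)}\sum_ic_i(W)u^{2i+1},\qquad \dot p=e_0\,p(1-p)u,$$
where $e_0=\epsilon'/(\rho D'(0))$ and $F_0$ is analytic with $F_0(0)=p_7$.

Let $G(z,p)$ be the local analytic first integral of
$$\frac{dz}{dp}=\frac{2(F_0(z)-p)}{e_0\,p(1-p)}$$
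with $G(z,p_7)=z$. Along the full system,
$$\frac d{dt}G(u^2,p)=\frac{2G_z}{D'(0)}\sum_ic_i(W)u^{2i+2}.$$
Let $T(\alpha)$ be the return time. Integrating along the orbit that starts at $(\alpha,p_7)$, define
$$\Lambda(\alpha,V)=\frac{2}{D'(0)\,(\mathcal R(\alpha)+\alpha)}\int_0^{T(\alpha)}G_z\sum_ic_i(V)u^{2i+2}\,dt .$$
The change of $G$ over one turn is $\mathcal R^2-\alpha^2$, so $\Lambda(\alpha,W)=\mathcal R-\alpha$. All $c_i(\hat D)$ vanish, so $\Lambda(\alpha,\hat D)=0$.

Polar coordinates show that $T$, $\mathcal R(\alpha)/\alpha$ and $u(t)/\alpha$ are analytic at $\alpha=0$, jointly with the parameters. At $\alpha=0$ the first two are positive and the third is not identically zero. Since $G_z(0,p_7)=1$, the analyticity and the expansion follow. ∎

**Sign reversal.** Suppose that $\mathcal R(\alpha)-\alpha$ has alternating signs at finitely many positive points, the smallest of which has the sign of the first nonzero $c_i(W)$. Perturb the game so that the first nonzero coefficient has a smaller index and the opposite sign. If the perturbation is small enough, the old signs persist, and Lemma 1 supplies one more alternation closer to $0$. After $k$ such steps there are $k$ nested limit cycles of alternating stability. They can be placed as close to $M_7$ as desired.

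The next lemma is the source of the upper bound. It compares the order of $V$ with the multiplicity of a root of an auxiliary polynomial.

**Lemma 2.** *There are a set $\mathcal E_N$ of at most $\binom n2$ values of $\theta$ and numbers $\eta(N,\theta)>0$ with the following property. If $\kappa<\eta$, every $V\in\mathcal P_n$ that is not a multiple of $\hat D$ has order at most $2n-2$. If also $\theta\notin\mathcal E_N$, its order is at most $n-1$.*

*Proof.* The space $\mathcal Q=\{V\in\mathcal P_n:V'(0)=0\}$ is a complement of $\mathbb R\hat D$. Each assertion says that a finite list of the $c_i$ defines an injective map on $\mathcal Q$. Injectivity is an open condition, so it suffices to treat $\hat D=x$.

Put $v=(1-x)/(\theta x)$ and $w_0=1/\theta$. Then
$$x=\frac{w_0}{v+w_0},\qquad \Psi=(1-\xi)(v-1-\log v).$$
Regard $f=V/x$ as a function of $v$. Its derivative is a nonzero linear combination of $1,(v+w_0)^{-2},\dots,(v+w_0)^{-n}$.

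Introduce the operator $\mathcal L=\frac w{1+w}\partial_w$. At $w_0$, the operators $\mathcal L,\dots,\mathcal L^{n-1}$ are related to $\partial_w,\dots,\partial_w^{n-1}$ by an invertible triangular matrix. Thus
$$f'(v)=\beta+\Big[P(\mathcal L)\frac1{v+w}\Big]_{w=w_0},$$
where $P$ is a polynomial with $P(0)=0$ and $\deg P\le n-1$, and $(\beta,P)\ne(0,0)$.

Let $\langle\cdot\rangle_\lambda$ denote the mean for the probability density proportional to $v^\lambda e^{-\lambda v}$ on $(0,\infty)$. This density is also proportional to $\exp(-\lambda u^2/(2(1-\xi)))$. Suppose that $c_0(V)=\dots=c_{k-1}(V)=0$ with $k\ge1$. The even part of $df/du$ is then $O(u^{2k})$. Since $f'(v)$ is bounded, the region away from $v=1$ contributes exponentially little to the mean. Changing variables to $u$ near $v=1$ gives
$$\langle f'\rangle_\lambda=O(\lambda^{-k})\qquad(\lambda\to\infty). \tag{8}$$

We now expand the same mean in another way. Let $S(w)=\langle(v+w)^{-1}\rangle_\lambda$. Integrating the $v$-derivative of $v^{\lambda+1}e^{-\lambda v}/(v+w)$ over $(0,\infty)$ gives $\lambda(1+w)S=\lambda+wS'$. Equivalently,
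$$S=Y+\lambda^{-1}\mathcal LS,\qquad Y=\frac1{1+w}.$$
The bounds $|S^{(j)}(w)|\le j!\,w^{-j-1}$ are uniform in $\lambda$. Iterating the identity and applying $P(\mathcal L)$ therefore gives
$$\langle f'\rangle_\lambda=\sum_{i<k}\lambda^{-i}(\mathcal L^iR)(w_0)+O(\lambda^{-k}),\qquad R=\beta+P(\mathcal L)Y .$$
Comparison with (8) shows that $R$ has a zero of multiplicity at least $k$ at $w_0$, that is, at $Y=1-\xi$.

In the variable $Y$ we have $\mathcal L=-Y^2(1-Y)\partial_Y$. Hence $\mathcal L^jY$ is a polynomial of degree exactly $2j+1$, with a zero of multiplicity exactly $j+1$ at $0$. It follows that $R$ is a nonzero polynomial of degree at most $2n-1$. It is nonconstant because it has a zero. Its derivative vanishes at $0$ and has a zero of multiplicity at least $k-1$ at $1-\xi$. Therefore $k\le2n-2$.

If $k\ge n$, the Wronskian of $1,\mathcal LY,\dots,\mathcal L^{n-1}Y$ with respect to $Y$ vanishes at $1-\xi$. These polynomials have distinct degrees and distinct multiplicities at $0$. Their Wronskian is thus a nonzero polynomial whose degree and multiplicity at $0$ are
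$$\sum_{j=1}^{n-1}(2j+1)-\binom n2\qquad\text{and}\qquad\sum_{j=1}^{n-1}(j+1)-\binom n2 .$$
It has at most $\binom n2$ nonzero roots and does not depend on $\theta$. Let $\mathcal E_N$ consist of those $\theta>0$ for which $\theta/(1+\theta)$ is a root. ∎

*Proof of Theorem 2, part 1.* The stated game has $D=x$, $W=0$ and $p_7=1/2$. Every small $W\in\mathcal P_n$ gives a nearby monotone game with the same $D$, through
$$N/r=1-W(0),\qquad a=N/r+W+x/2,\qquad b=N/r+W-x/2 .$$
By Lemma 2 and Gaussian elimination, $\mathcal Q$ has a basis $V_1,\dots,V_n$ of strictly increasing finite orders. Start with a small nonzero multiple of $V_n$. Add successively smaller multiples of $V_{n-1},\dots,V_1$, reversing the sign of the first nonzero coefficient each time. This produces $n-1=N-2$ cycles. ∎

*Proof of Theorem 2, part 2.* Let $B$ be the applicable bound in Lemma 2, so that $B=2N-4$ or $B=N-2$. If $c_0(W)\ne0$, the divergence is nonzero near $M_7$ for all nearby parameters. Bendixson's criterion then excludes small cycles.

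Suppose that $c_0(W)=0$ and that a convergent sequence of games, indexed by $l$, has $B+1$ limit cycles shrinking to $M_7$. Write
$$W_l=\mu_lV_l+W_l'(0)\hat D_l,\qquad V_l\in\mathcal Q,\quad \|V_l\|=1 .$$
Here $\mu_l\neq0$, since otherwise the return map would be the identity. Pass to a subsequence along which $V_l\to V\in\mathcal Q\setminus\{0\}$.

Each cycle surrounds the interior equilibrium, so it gives one positive and one negative zero of $\Lambda_l(\cdot,V_l)$. Together with $\alpha=0$, there are $2B+3$ zeros tending to $0$. By Rolle's theorem, the limit $\Lambda(\cdot,V)$ has a zero of multiplicity at least $2B+3$ at $0$. Lemmas 1 and 2 bound this multiplicity by $2B+1$, a contradiction. ∎

## Appendix D. Small oscillations under random strengths

We first find positive combinations of geometric payoffs with prescribed Taylor coefficients. The bound on the nodes uses the Bethe ansatz inequality, as in Krasikov [14].

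**Lemma 3.** *Let $\nu\in\{1,2\}$, $j\ge1$ and $m\ge2j$. There are distinct $\tau_1,\dots,\tau_j>0$ and weights $w_l>0$ such that*
$$\sum_{l=1}^jw_l(1+\tau_lz)^m=(1-z)^{-\nu}+O(z^{2j}),\qquad \frac{\tau_l}{1+\tau_l}<\frac{4(j+1)}m .$$

*Proof.* Consider the probability density proportional to $\tau^{\nu-1}(1+\tau)^{-m-1-\nu}$ on $(0,\infty)$. For $i\le m$, the beta integral gives
$$\binom mi\,\mathbb E\tau^i=\frac{\nu(\nu+1)\cdots(\nu+i-1)}{i!}.$$
This is the coefficient of $z^i$ in $(1-z)^{-\nu}$. Gaussian quadrature with $j$ nodes has positive weights and is exact through degree $2j-1$, which proves the expansion. Its nodes are the simple positive zeros of the orthogonal polynomial $Q$ of degree $j$.

Integration by parts shows that $\tau(1+\tau)\partial^2+(\nu-m\tau)\partial$ is symmetric for this density on polynomials of degree at most $j$. It does not raise degrees, so
$$\tau(1+\tau)Q''+(\nu-m\tau)Q'+j(m+1-j)Q=0 .$$
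At a zero $\tau=\tau_l$ we have
$$3Q''^2-4Q'Q'''=12Q'^2\sum_{i\ne l}(\tau_l-\tau_i)^{-2}\ge0 .$$
Eliminating $Q''$ and $Q'''$ with the differential equation and its derivative gives
$$(m\tau-\nu)\big((m-8)\tau-\nu-4\big)\le4(j-1)(m-j)\,\tau(1+\tau).$$
The left side exceeds $m(m-8)\tau^2-8m\tau$. The right side is at most $4(j-1)m\tau(1+\tau)$. Dividing by $m\tau$ yields $m\tau<4(j+1)(1+\tau)$. ∎

**Lemma 4.** *Assume (3), and compute the $c_i$ with $\hat D=x$. There are finitely many $t_l\in(-1,1)\setminus\{0\}$ such that, for*
$$V_\omega=\omega_0+\sum_{l\ge1}\omega_l(1+t_lx)^n,$$
*the linear map $\omega\mapsto(c_0(V_\omega),\dots,c_{k-1}(V_\omega))$ is onto $\mathbb R^k$ and vanishes at a point $\omega^*$ with $\omega_l^*>0$ for all $l\ge1$.*

*Proof.* Since $c_0(1)\ne0$, the case $k=1$ needs no nodes. For $k\geq2$, put $m=N-3$ and $j=k-1$. All the $c_i$ vanish on $x$, $x\Psi$ and $x\Psi^2$. Moreover,
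$$(x\Psi)''=\frac{1-\xi}{x(1-x)^2}=(1-\xi)\left[\frac1x+\frac1{1-x}+\frac1{(1-x)^2}\right]. \tag{9}$$

*The inequality in (3).* This inequality says that $4(j+1)/m\le\min\{\xi,(1-\xi)/2\}$. Apply Lemma 3 to each term in (9).

- For $1/x$, take $z=(\xi-x)/\xi$. Then $1+\tau z$ is a positive multiple of $1+tx$ with $t=-\tau/(\xi(1+\tau))$. The bound $\tau/(1+\tau)<\xi$ gives $t\in(-1,0)$.
- For the other two terms, take $z=(x-\xi)/(1-\xi)$. Now $t=\tau/(1-\xi-\tau\xi)$. The bound $\tau/(1+\tau)<(1-\xi)/2$ makes the multiple positive and gives $t\in(0,1)$.

Thus a positive combination of functions $(1+t_lx)^m$ equals $(x\Psi)''+O((x-\xi)^{2j})$. Integrating twice and choosing $\omega_0^*$ gives
$$V_{\omega^*}=x\Psi+\text{const}\cdot x+O((x-\xi)^{2j+2}),$$
with $\omega^*_l>0$ for $l\ge1$. Hence $c_0,\dots,c_j$ vanish on $V_{\omega^*}$.

At least $2j$ of the $t_l$ are distinct. Up to nonzero row and column factors, the first $2j$ Taylor coefficients at $\xi$ of the functions $(1+t_lx)^m$ form a Vandermonde matrix in the numbers $t_l/(1+t_l\xi)$. The $V_\omega$, together with multiples of $x$, therefore realize every Taylor polynomial of degree $2j+1$. This proves surjectivity.

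*The case $(N,\theta,k)=(7,2,3)$.* Put $z=x-1/3$, so that $x(1-x)^2=4/27-z^2+z^3$. By (9), $x\Psi$ is a multiple of $z^2+O(z^4)$. Up to nonzero factors and terms $O(z^4)$, the second derivatives of $x\Psi$ and $x\Psi^2$ are
$$1+\tfrac{27}4(z^2-z^3)\qquad\text{and}\qquad z^2-5z^3 .$$
The conditions $c_0=c_1=c_2=0$ say that $V$ agrees through degree five with a combination of $x$, $x\Psi$ and $x\Psi^2$. Write $V''=\sum_i v_iz^i$. Then the conditions hold exactly when
$$v_1=0,\qquad 5v_2+v_3=27v_0,$$
and the additive constant in $V$ is the one determined by $c_0=0$.

Each $(1+tx)^4$ is a positive multiple of $(1+\tau z)^4$, where $\tau=t/(1+t/3)$ ranges over $(-3/2,3/4)$. For $V''=\sum_l w_l(1+\tau_lz)^4$, the two conditions become
$$\sum_lw_l\,\mathbf e(\tau_l)=0,\qquad \mathbf e(\tau)=(\tau,\ 30\tau^2+4\tau^3-27).$$
We compute
$$\mathbf e(-\tfrac32)=(-\tfrac32,27),\qquad \mathbf e(\tfrac34)=(\tfrac34,-\tfrac{135}{16}),\qquad \mathbf e(0)=(0,-27).$$
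These vectors span $\mathbb R^2$, and their combination with weights $1,2,\frac38$ is zero. A positive vanishing combination and the spanning property both persist when the three nodes move slightly into $(-3/2,3/4)\setminus\{0\}$. This gives $\omega^*$. The kernel of the map is a line in $\mathbb R^4$, so the map is onto $\mathbb R^3$. ∎

*Proof of Theorem 3.* Take the nodes of Lemma 4, let $\omega$ be near $\omega^*$, and write $\delta=\sigma^2$. If $t_l>0$, let $\delta_s=t_l$ with probability $2\sigma^3\omega_l$. If $t_l<0$, let $\delta_d=-t_l$ with probability $2\sigma^3\omega_l$. Put the remaining mass of both distributions at $\delta$, and set
$$N/r=1-\sigma^3\sum_{l\ge0}\omega_l .$$
From (2),
$$W=\sigma^3V_\omega+O(\sigma^4),\qquad D=2n\sigma^2x+O(\sigma^3).$$
Thus $\kappa=O(\sigma)$, and $p_7=\frac12+O(\sigma)$ lies in $(0,1)$.

The polynomials $W/\sigma^3$ and $\hat D$ are analytic in $(\omega,\sigma)$ near $(\omega^*,0)$. At $\sigma=0$ they equal $V_\omega$ and $x$. By Lemma 4 and the implicit function theorem, for each small $\sigma>0$ there is $\omega(\sigma)$ near $\omega^*$ at which
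$$c_0(W)=\dots=c_{k-1}(W)=0,$$
and at which the derivative of these $k$ quantities with respect to $\omega$ has rank $k$.

At this point the trace vanishes, so $r=r^*>N$ by Proposition 1. Hence $W(0)>0=D(0)$, and $W$ is not a multiple of $\hat D$. For small $\sigma$, Lemma 2 shows that $W$ has finite order, which is at least $k$.

The rank condition lets us make $c_{k-1},c_{k-2},\dots,c_0$ nonzero in turn, with prescribed signs, while the coefficients of lower index stay zero. These $k$ sign reversals change only $r$ and the probabilities, and they produce the required $k$ limit cycles. ∎
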